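# The Short-Step Limit of a Three-Term Hestenes–Stiefel Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ZPRP and ZHS conjugate gradient methods of Zheng and Shi coincide under exact line search. We ask what they become when the steps are very short, as their Armijo-type line search allows. The objective is strongly convex with Lipschitz Hessian, and the safeguard parameter is small enough to be inactive in ZHS. The ZPRP method tends to gradient flow. The ZHS recursion instead climbs a hidden trust-region subproblem, which maximizes squared slope times curvature. On quadratics with condition number at most 2, its limit has the decay rate of gradient flow. Above 2, for starting points in an explicit open cone, the limit is a relaxation oscillation with a strictly larger rate, which we compute exactly in every dimension. In two variables the cone contains almost every point, and the gain is asymptotic to $\frac14\log\frac{27}{16}\cdot\kappa/\log\kappa$ for large condition number $\kappa$. For the same cone, we also bound the rate at a fixed small step near a minimizer whose Hessian has simple eigenvalues.

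## 1. Introduction

Nonlinear conjugate gradient methods store only a few vectors, which makes them a standard tool for the problem $\min\{f(x):x\in\mathbb R^n\}$. They generate iterates $x_{k+1}=x_k+\alpha_kd_k$. We write $g=\nabla f$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$.

Zhang, Zhou and Li [2,3] introduced three-term versions of the Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) methods. Their directions are $d_0=-g_0$ and

$$d_k=-g_k+\frac{(g_k^Ty_{k-1})d_{k-1}-(g_k^Td_{k-1})y_{k-1}}{Q_k},\tag{1}$$

with $Q_k=\|g_{k-1}\|^2$ and $Q_k=d_{k-1}^Ty_{k-1}$, respectively. Zheng and Shi [1] safeguarded these denominators with a parameter $\mu>0$:

$$Q_k^{ZPRP}=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \|g_{k-1}\|^2\},\qquad Q_k^{ZHS}=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ d_{k-1}^Ty_{k-1}\}.$$

They showed that both methods satisfy

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\le C_0\|g_k\|,\qquad C_0=1+2/\mu .\tag{2}$$

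They also proved $\liminf\|g_k\|=0$ when $\alpha_k$ is the largest of $\rho,\rho^2,\dots$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)-\delta\alpha_k^2\|d_k\|^2 .\tag{3}$$

Under exact line search, ZPRP and ZHS are the same method. Rule (3), however, has no curvature condition. If $g$ is $L$-Lipschitz and $\rho(L/2+\delta)C_0^2\le1$, it always accepts its first trial, so both methods run with the constant step $h=\rho$. This raises the question studied here. *What do the two methods become as $h\to0$, and which is faster?*

Worst-case rates of nonlinear conjugate gradient methods under exact line search were studied by Das Gupta et al. [4]. For short steps, Su, Boyd and Candès [5] derived the differential equation of Nesterov's method. Kovachki and Stuart [6] proved that methods with a fixed momentum factor tend to a rescaled gradient flow. Cattaneo and Shigida [7] treated general algorithms whose memory decays sufficiently fast. These results do not cover ZHS, whose memory need not decay. We know of no earlier description of its short-step limit.

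Under Assumption 1 below, we prove the following.

- ZPRP tends to gradient flow. If $g_0$ is not orthogonal to the top eigenspace of the Hessian, the limit of ZHS starts along the global solution of a trust-region subproblem (Theorem 1).
- On a quadratic, let $\lambda_1<\dots<\lambda_n$ be the eigenvalues present in $g_0$. The limit of ZHS has decay rate $2\lambda_1$ if $\lambda_n\le2\lambda_1$. Otherwise, under one inequality on $g_0$, it has an explicit larger rate that depends only on $\lambda_1,\lambda_{n-1},\lambda_n$. The inequality is automatic if $\lambda_n>2\lambda_{n-1}$ (Theorem 2).
- For such starting directions, corresponding rate bounds hold at a fixed small step, near a minimizer whose Hessian has simple eigenvalues (Theorem 3).

Several tools come from earlier work. The secular equation and the ordering of stationary values of a quadratic on a sphere are classical [8], and local nonglobal solutions were characterized by Martínez [9]. The sign argument in Lemma 2(iii) follows an idea used for other iterations by Beck and Vaisbourd [10] and Carmon and Duchi [11]. Jumps at folds are the classical mechanism of relaxation oscillations [12]. Our compactness argument is in the spirit of vanishing-viscosity analysis [13].

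Section 2 studies the ZHS direction, and Section 3 passes to the limit $h\to0$. Section 4 computes the rate on quadratics. Section 5 extends the analysis to fixed steps and nonquadratic functions.

## 2. The ZHS Direction and Its Properties

We study the following iteration.

**Algorithm 1** (ZPRP or ZHS with constant step)

- Step 0: Choose $x_0$ and $h>0$. Put $d_0=-g_0$ and $k=0$.
- Step 1: If $g_k=0$, stop. Otherwise put $x_{k+1}=x_k+hd_k$.
- Step 2: Compute $d_{k+1}$ from (1), increase $k$ by one, and return to Step 1.

If $y_{k-1}=hHd_{k-1}$ and the safeguard is inactive, then $h$ cancels from the ZHS formula. We therefore fix $g\ne0$ and a symmetric positive definite matrix $H$ with largest eigenvalue $\lambda_n$. For $d\neq0$, define

$$T(d)=-g+(g^Tw)d-(g^Td)w,\qquad w=\frac{Hd}{d^THd},\qquad \Phi(d)=\frac{(g^Td)^2\,d^THd}{\|d\|^4}.$$

The map $T$ takes values in the plane $P=\{d:g^Td=-\|g\|^2\}$. The number $\Phi(d)$ is the squared slope times the curvature along $d/\|d\|$.

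**Lemma 1.** *We have $\Phi(T(d))\ge\Phi(d)$. For $d\in P$, equality holds only if $T(d)=d$.*

**Proof of Lemma 1.** Put $d_+=T(d)=-g+Sg$, where $S=dw^T-wd^T$. This matrix is skew-symmetric. Since $w^Td=1$, its spectral norm satisfies $\|S\|^2=\|d\|^2\|w\|^2-1$. Hence

$$\|d_+\|^2=\|g\|^2+\|Sg\|^2\le\|g\|^2\|d\|^2\|w\|^2 .$$

Also $w^Td_+=-(g^Td)\|w\|^2$, so the Cauchy–Schwarz inequality gives

$$d_+^THd_+\ge\frac{(d^THd_+)^2}{d^THd}=(g^Td)^2\|w\|^4\,d^THd .$$

Since $g^Td_+=-\|g\|^2$, these bounds give $\Phi(d_+)\ge\Phi(d)$. Equality forces $d_+$ to be parallel to $d$, and parallel vectors in $P$ are equal. ☐

The inversion $v=\|g\|^2d/\|d\|^2$ maps $P$ onto a sphere with the origin removed, and $\Phi(d)=v^THv$. So maximizing $\Phi$ on $P$ is the trust-region subproblem

$$\max\{v^THv:\ \|v+g/2\|=\|g\|/2\}.\tag{4}$$

We pass freely between $d$ and $v$.

**Lemma 2.**

*(i) A point $d\in P$ is fixed by $T$ if and only if $v$ is stationary for (4), that is,*

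$$(\sigma I-H)v=-\tfrac{\sigma}{2}\,g\tag{5}$$

*for some multiplier $\sigma$. In that case*

$$\sigma=\frac{2v^THv}{\|v\|^2},\qquad g=G(v):=\frac2\sigma Hv-2v .\tag{6}$$

*(ii) If $v$ is stationary and $\tilde v$ is feasible, then*

$$\tilde v^TH\tilde v-v^THv=(\tilde v-v)^T(H-\sigma I)(\tilde v-v).\tag{7}$$

*If $\tilde v$ is also stationary, this equals $\frac12(\tilde\sigma-\sigma)\|\tilde v-v\|^2$. A stationary point with $\sigma>\lambda_n$ is the unique global maximizer.*

*(iii) If $g$ is not orthogonal to the top eigenspace of $H$, then $T^k(-g)$ converges to the global maximizer, whose multiplier exceeds $\lambda_n$.*

**Proof of Lemma 2.** (i) The equation $T(d)=d$ reads $(1-g^Tw)d=-g+\|g\|^2w$. Its inner product with $d$ shows that the left side is $2v$. With $\sigma$ as in (6), we have $\|g\|^2w=2Hv/\sigma$, and (5) follows.

Conversely, the inner product of (5) with $v$ gives (6), so $2v=-g+\|g\|^2w$. The inner product of this equation with $g$ gives $(1-g^Tw)d=2v$.

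(ii) Put $\Delta=\tilde v-v$. Feasibility gives $2(v+g/2)^T\Delta=-\|\Delta\|^2$, and (5) gives $Hv=\sigma(v+g/2)$. This proves (7). For the second formula, exchange the two points and subtract.

(iii) We may take $\|g\|=1$. By Lemma 1, each iterate $d$ satisfies $g^THg\le\Phi(d)=d^THd/\|d\|^4$. Thus the iterates are bounded, and

$$(g^THd)^2\le(g^THg)(d^THd)\le(d^THd)^2/\|d\|^4\le\lambda_n^2 .$$

Choose a top eigenvector $e$ with $e^Tg<0$. Then

$$e^TT(d)=-e^Tg+\frac{\lambda_n+g^THd}{d^THd}\,e^Td ,$$

so by induction $e^Td\ge-e^Tg>0$ for every iterate. By Lemma 1, every cluster point is a fixed point. It has $e^Tv>0$, so (5) gives $\sigma>\lambda_n$. Part (ii) identifies it uniquely. ☐

## 3. The Short-Step Limits of the ZPRP and ZHS Methods

**Assumption 1.**

(i) The Hessian of $f$ is Lipschitz continuous, and $mI\preceq\nabla^2f\preceq LI$ with $m>0$.

(ii) $0<\mu\le2\sqrt{mL}/(m+L)$.

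For the value $\mu=0.001$ used in [1], part (ii) allows $L/m\le3.9\times10^6$. We denote the minimizer by $x^*$ and put $f^*=f(x^*)$.

Let $\bar H_k$ be the mean of the Hessian over $[x_k,x_{k+1}]$, so that $y_k=h\bar H_kd_k$. The Kantorovich inequality gives

$$d_k^Ty_k\ge\frac{2\sqrt{mL}}{m+L}\|d_k\|\|y_k\|.$$

Hence the ZHS safeguard is inactive, and our results also apply to the three-term HS method of [3]. In particular $d_{k+1}=T(d_k)$, with data $(g_{k+1},\bar H_k)$.

By $T$, $\Phi$ and fixed points *at $x$* we mean those with data $(g(x),\nabla^2f(x))$.

Consider a sequence of ZHS runs with steps $h_j\to0$ and objectives $f_j$. Suppose that the $f_j$ satisfy Assumption 1 with common constants and converge to $f$ in $C^2$ on compact sets. We allow any first direction with $g_0^Td_0=-\|g_0\|^2$. Suppose that the initial pairs $(x_0,d_0)$ converge to a pair $(x(0),d(0-))$ with $x(0)\ne x^*$.

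For run $j$, let $x^j(t)$ interpolate $x_k$ linearly at the times $kh_j$. For $k=\lfloor t/h_j\rfloor$, put $d^j(t)=d_k$ and $\Phi^j(t)=\Phi_k$, where $\Phi_k$ is the value $\Phi(d_k)$ at $x_k$.

**Lemma 3.** *Along a subsequence, $x^j\to x$ locally uniformly and $\Phi^j\to\xi$ pointwise on $[0,\infty)$, with the following properties.*

*(i) The function $\xi$ has one-sided limits and no downward jumps. If $\xi$ is continuous at $t>0$, every cluster point of $d^j(t)$ is a fixed point at $x(t)$ with value $\xi(t)$.*

*(ii) If $d(0-)=-g(x(0))$ and this vector is not orthogonal to the top eigenspace of $\nabla^2f(x(0))$, then $\xi(0+)$ is the maximum of $\Phi$ at $x(0)$.*

*If there are finitely many fixed points at every $x(t)$, the subsequence can be chosen so that the following also hold.*

*(iii) There is a right-continuous function $d$ with left limits such that $\dot x=d$ almost everywhere, and $d^j(t)\to d(t)$ whenever $d$ is continuous at $t>0$. The vector $d(t)$, and for $t>0$ also $d(t-)$, is a fixed point at $x(t)$. At every jump with $t>0$, the multiplier strictly increases.*

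*(iv) Let $\bar d$ be a strict local maximizer of $\Phi$ on $P$ at $\bar x\neq x^*$. For every $\eta>0$ there is $\varepsilon>0$, independent of the sequence of runs, such that*

$$\|x(t)-\bar x\|+\|d(t-)-\bar d\|\le\varepsilon\quad\Longrightarrow\quad\|d(t)-\bar d\|\le\eta .$$

*In particular, $d$ never jumps from a strict local maximizer.*

We call a pair $(x,d)$ obtained in this way a *limit path* of $f$.

**Proof of Lemma 3.** By (2), $\|g_{k+1}-g_k\|\le hLC_0\|g_k\|$ for $k\ge1$. So on a bounded time interval, $\|g_k\|$ and $\|d_k\|$ are bounded above and away from zero for large $j$. There $T$ and $\Phi$ are smooth functions of $(g,H,d)$. With $T$ and $\Phi$ taken at $x_k$, we obtain

$$d_{k+1}=T(d_k)+O(h),\qquad \Phi_{k+1}\ge\Phi_k+\Gamma_k-Ch,\qquad \Gamma_k:=\Phi(T(d_k))-\Phi(d_k)\ge0 .\tag{8}$$

Thus $\Phi_k+Ckh$ is nondecreasing. The theorems of Arzelà–Ascoli and Helly give $x$ and $\xi$, with $\xi(t)+Ct$ nondecreasing on the interval. By a diagonal argument we may cover $[0,\infty)$ and also assume that $d^j(t)$ converges at every rational $t$.

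(i) By (8), the sum of the $\Gamma_k$ over a time window $[t_1,t_2]$ is at most

$$\xi(t_2)-\xi(t_1)+C(t_2-t_1)+o(1).\tag{9}$$

Shrink the window to a continuity point and apply the equality case of Lemma 1.

(ii) For fixed $N$, we have $d_N\to T^N(-g)$ at $x(0)$ as $j\to\infty$. By (8), $\xi(0+)\ge\Phi(T^N(-g))$. Now let $N\to\infty$ and use Lemma 2(iii).

(iii) Fix $t$ and a small $\eta>0$. If $\varepsilon$ is small, then (9) is small for every window in $(t,t+\varepsilon]$. By Lemma 1 and compactness, for large $j$ every $d_k$ in the window lies within $\eta$ of a fixed point at $x(t)$, and $\|d_{k+1}-d_k\|\le\eta$.

There are finitely many such fixed points, so the same one serves for the whole window. Convergence at rational times shows that it depends neither on the window nor on large $j$. Call it $d(t)$. For $t>0$, windows to the left of $t$ define $d(t-)$ in the same way. By construction these are the one-sided limits of $d$, and their values of $\Phi$ are $\xi(t+)$ and $\xi(t-)$.

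If $\xi$ is continuous at $t>0$, the window may contain $t$, so $d(t-)=d(t)=\lim d^j(t)$. Otherwise $\xi(t+)>\xi(t-)$, and the multiplier increases by Lemma 2(ii). Bounded convergence gives $\dot x=d$.

(iv) Choose $\eta_1$ such that $\bar d$ is the strict maximizer within distance $\eta_1$. Since $T(\bar d)=\bar d$, we may shrink $\eta<\eta_1$ so that $\|d_k-\bar d\|\le\eta$ implies $\|d_{k+1}-\bar d\|\le\eta_1$, whenever $x_k$ is near $\bar x$ and $j$ is large.

For such $x_k$ and $j$, and some $\gamma>0$, we have $\Phi_k\le\Phi(\bar d)-2\gamma$ if $d_k$ lies in the shell $\eta\le\|d_k-\bar d\|\le\eta_1$. Take a short window around $t$, starting at $0$ if $t=0$. For small $\varepsilon$, the directions begin this window inside the shell's inner ball, and (8) keeps $\Phi_k\ge\Phi(\bar d)-\gamma$ throughout. They can neither enter the shell nor step over it. ☐

Let $U$ be the set of points $x\ne x^*$ at which some fixed point has $\sigma>\lambda_{\max}(\nabla^2f(x))$. Denote that fixed point, the global maximizer, by $D(x)$. Its multiplier is a simple root of $\|(\sigma I-H)^{-1}Hg\|^2=\|g\|^2$. Hence $U$ is open and $D$ is locally Lipschitz. By (5), $D(x)$ is parallel to $g(x)$ only if $g(x)$ is an eigenvector of the Hessian.

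**Theorem 1.** *Let Assumption 1 hold, fix $x_0\ne x^*$, and let $h\to0$ in Algorithm 1.*

*(i) The interpolated ZPRP iterates converge locally uniformly to the solution of $\dot x=-g(x)$.*

*(ii) Suppose that $g_0$ is not orthogonal to the top eigenspace of $\nabla^2f(x_0)$. Then the interpolated ZHS iterates converge to the solution of $\dot x=D(x)$, locally uniformly on its maximal interval of existence in $U$.*

**Proof of Theorem 1.** (i) By (1) and (2), $\|d_k+g_k\|\le2hLC_0^2\|g_k\|$. The claim follows from Gronwall's inequality.

(ii) Take any subsequential limit from Lemma 3. Every fixed point other than $D(x)$ has $\sigma\le\lambda_{\max}$. On a compact subset of $U$, such points are therefore bounded away from $D(x)$, by (6). By (7), their values lie at least some $\gamma>0$ below the maximum.

Thus, while $x(t)$ stays in that compact set, the one-sided limits of $\xi(t)-\Phi(D(x(t)))$ belong to $\{0\}\cup(-\infty,-\gamma]$. This function is zero at $0+$ and has no downward jumps, so it remains zero. Lemma 3(i) gives $d^j(t)\to D(x(t))$ almost everywhere. Hence $\dot x=D(x)$, and uniqueness for this equation finishes the proof. ☐

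## 4. The Exact Rate on Quadratic Functions

Let $f(x)=\frac12x^THx$ with $H=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, where $0<\lambda_1<\dots<\lambda_n$ and $n\ge2$. For a general strictly convex quadratic, Algorithm 1 moves within the span of the spectral projections of the initial gradient. So, apart from the trivial case $n=1$, this form is no restriction, even if we require every coordinate of the starting point to be nonzero. We allow zero coordinates in the lemmas because Section 5 needs them.

In this section subscripts denote coordinates. The *decay rate* of a path is $\lim_{t\to\infty}-t^{-1}\log f(x(t))$. For gradient flow with $x_1(0)\neq0$, it equals $2\lambda_1$.

Our condition on the starting point is $b(g)>0$, where

$$b(g)=\lambda_n-2\,\frac{\sum_{i<n}\lambda_i\,g_i^2/(\lambda_n-\lambda_i)^2}{\sum_{i<n}g_i^2/(\lambda_n-\lambda_i)^2}.\tag{10}$$

It implies $\lambda_n>2\lambda_1$, and it is automatic if $\lambda_n>2\lambda_{n-1}$. When $\lambda_n>2\lambda_1$, it also holds whenever $g_1$ is sufficiently large relative to $g_2,\dots,g_{n-1}$.

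### 4.1. Motion of the fixed points

For a given $g$, put

$$\psi(\sigma)=\sum_{g_i\ne0}\frac{\lambda_i^2g_i^2}{(\sigma-\lambda_i)^2}.$$

By (5) and the constraint in (4), every multiplier satisfies

$$\psi(\sigma)\le\|g\|^2,\quad\text{with equality unless }\sigma=\lambda_i\text{ and }v_i\ne0\text{ for some }i.\tag{11}$$

Each multiplier gives at most two vectors $v$. So there are finitely many fixed points, and all of Lemma 3 applies.

Put $u=v/\|v\|$ and define

$$a_i=\frac{\sigma\lambda_i}{2(\sigma-\lambda_i)},\qquad J=\frac2\sigma\sum_{v_i\ne0}\frac{\lambda_i^2u_i^2}{\sigma-\lambda_i}=1+\frac2\sigma\sum_{v_i\ne0}\frac{(\sigma-2\lambda_i)^2u_i^2}{\sigma-\lambda_i}.\tag{12}$$

The two expressions for $J$ agree because $\sum\lambda_iu_i^2=\sigma/2$. The product $(\sigma-\lambda_n)J$ extends smoothly to $\sigma=\lambda_n$, where it equals $2\lambda_nu_n^2$.

Differentiating (6) gives

$$DG(v)=\frac2\sigma(H-\sigma I)+\frac{2Hv\,(v-2Hv/\sigma)^T}{v^THv}.$$

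The rank-one determinant formula and (5) now give

$$\det DG(v)=(2/\sigma)^nJ\prod_i(\lambda_i-\sigma),\qquad \frac{d\psi}{d\sigma}=-\frac{4\|v\|^2}{\sigma}J .\tag{13}$$

Along a limit path, introduce a new time $s$ by $ds/dt=\|g\|^2/\|v\|^2$. This factor is bounded and at least 1. Primes denote derivatives in $s$. Then $g'=Hv$, so

$$(\log|g_i|)'=-a_i\qquad\text{when }g_i\ne0 .\tag{14}$$

Wherever $DG(v)$ is nonsingular, right continuity shows that $v=G^{-1}(g)$ for a short time afterwards. Thus $v$ solves the smooth equation $v'=DG(v)^{-1}Hv$, which is

$$v_i'=-\frac{a_i}{J}\,v_i,\qquad \tau'=1-\frac1J,\qquad\text{where }\tau=2/\sigma .\tag{15}$$

Indeed, differentiating $g_i=(\tau\lambda_i-2)v_i$ gives $v_i'=-(1-\tau')a_iv_i$. Differentiating $\sum(\tau\lambda_i-1)v_i^2=0$ then gives $(1-\tau')J=1$. At $\sigma=\lambda_n$ with $v_n\neq0$, the coefficients in (15) extend smoothly.

Call $v$ *stable* if $\sigma>\lambda_{n-1}$ and $(\sigma-\lambda_n)J>0$. This is an open condition. At a stable point, $H-\sigma I$ is negative definite on the tangent space $(Hv)^\perp$:

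- For $\sigma>\lambda_n$, this is immediate.
- For $\sigma=\lambda_n$, it follows from $v_n\ne0$.
- For $\sigma<\lambda_n$, the matrix has exactly one positive eigenvalue, and $(Hv)^T(H-\sigma I)^{-1}Hv=-\sigma\|v\|^2J/2>0$.

By (7), stable points are strict local maximizers, so limit paths do not jump from them.

Call $v$ *admissible* if

$$v_1v_n\ne0,\qquad b(g)>0,\qquad \sigma>\lambda_l,\qquad(\sigma-\lambda_n)J>0,$$

where $l$ is the largest index below $n$ with $v_l\ne0$. A *crossing* is a time at which $\sigma=\lambda_n$.

**Lemma 4.** *Let $v(0)$ be admissible on a limit path.*

*(i) The point $v(t)$ remains admissible, with the same zero coordinates. Between jumps it solves (15), and $\sigma$ strictly decreases.*

*(ii) Crossings and jumps alternate. There are infinitely many of each, and they do not accumulate.*

*(iii) A jump occurs when $J$ reaches $0$, and can occur earlier only if $\sigma\le\lambda_{n-1}$. Every jump leads from $\sigma<\lambda_n$ to the global maximizer, which has $\sigma>\lambda_n$.*

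*In particular, if $v_{n-1}(0)\ne0$, the path is determined by $v(0)$.*

**Proof of Lemma 4.** *Step 1: local motion.* Let $v(t_0)$ be admissible. By (13), $DG$ is nonsingular there unless $\sigma(t_0)=\lambda_i$ with $l<i<n$. Outside that case, the path follows (15) for a short time, and zero coordinates remain zero.

In the exceptional case, let $\tilde\psi$ be $\psi$ without its $i$th term. Since $J<0$, the equation $\tilde\psi=\|g\|^2$ has a smooth root $\tilde\sigma(g)$ near $\lambda_i$, where $\tilde\psi$ has positive derivative. By (11), $\sigma(t\pm)\le\tilde\sigma(g(t))$ just after $t_0$.

The right derivative of $\tilde\sigma(g(t))$ at $t_0$ depends only on $v(t_0)$. It therefore equals the derivative of $\sigma$ along the solution of (15) in the subspace $v_i=0$, which is negative. So $\sigma(t\pm)<\lambda_i$ just after $t_0$.

On a short interval to the left of $\lambda_i$, the full function $\psi$ has positive derivative. Hence there is only one multiplier in this interval, the path is continuous, $J<0$, and (15) holds. Since $a_i<0$, the quantity $|v_i|$ is nonincreasing. Thus $v_i$ stays zero, and the path follows (15) in that subspace.

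*Step 2: continuation.* Consider an admissible arc without jumps on a bounded time interval. Along it, $\|v\|$ is bounded above and away from zero. By (12) and (15), $\tau'>0$ when $\sigma>\lambda_n$, and $\tau'\ge1$ when $\sigma\le\lambda_n$.

We have $0<a_1<\dots<a_l$. By (14), the derivative of the weighted mean in (10) is $-2$ times the weighted covariance of $\lambda_i$ and $a_i$. Hence $b(g)$ is nondecreasing.

While $\sigma\ge\lambda_n$, the numbers $a_1,\dots,a_l$ are bounded, so no nonzero $g_i$ with $i<n$ reaches zero. By (14), $g_n$ can reach zero only when $\sigma$ reaches $\lambda_n$. At $\sigma=\lambda_n$, equations (5) and (6) give

$$\lambda_nv_n^2=b(g)\sum_{i<n}v_i^2>0 .\tag{16}$$

So the point is admissible and stable, and the arc continues through it.

While $\sigma<\lambda_n$, we have $J<0$. Then $|g_n|$ increases, as does every nonzero $|v_i|$ with $i\le l$. If $\sigma$ approached $\lambda_l$, the $l$th term of $J$ would tend to $+\infty$ while its only negative term stayed bounded. Thus admissibility can fail only by $J$ reaching $0$ with $\lambda_l<\sigma<\lambda_n$.

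*Step 3: jumps.* Consider a left limit of such an arc with $\sigma<\lambda_n$, so that $J\le0$. Here $\psi(\sigma)=\|g\|^2$ and $d\psi/d\sigma\ge0$. The function $\psi$ is strictly convex on $(\lambda_l,\lambda_n)$, and $g_n\ne0$. By (5) and (11), there is no multiplier in $(\sigma,\lambda_n]$. By Lemma 3(iii), a jump must therefore land on the global maximizer. This point is admissible and has the same zero coordinates, by (5).

If $J<0$ and $\sigma>\lambda_{n-1}$, the left limit is stable and no jump occurs.

Suppose that $J=0$ and there is no jump. Let $\psi_0$ consist of the terms of $\psi$ that are present at this time. Then $\psi_0-\|g\|^2$ has a local minimum, equal to zero, at $\sigma$. By (5), its right derivative in $s$ at fixed $\sigma$ is

$$\sum_{v_i\neq0}2\lambda_ig_iv_i\Big(\frac{\lambda_i^2}{(\sigma-\lambda_i)^2}-1\Big)=4(1-J)\,v^THv>0 .$$

Just afterwards, therefore, $\psi\ge\psi_0>\|g\|^2$ on a fixed neighborhood of $\sigma$. This contradicts (11) and right continuity. So a jump must occur.

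*Step 4: alternation.* While $\sigma>\lambda_n$, equation (15) shows that each $|v_i/v_1|$ is nonincreasing, so $u_1^2$ is nondecreasing. Since $\lambda_n>2\lambda_1$, formula (12) bounds $J-1$ below by a positive constant on this arc. Hence a crossing occurs in finite time. After it $\tau'\ge1$, while always $\tau\le1/\lambda_1$, so a jump follows in finite time.

By (16) and the monotonicity of $b$, the vectors $u$ at crossings lie in a compact set of stable points. Equation (15) is invariant under scaling of $v$. So the time from a crossing to the next jump is bounded below, and there is no accumulation. ☐

### 4.2. Computation of the rate

Write $p=\lambda_1$ and $q=\lambda_n$, and assume $q>2p$. If only the first and last coordinates are present, then $u_n^2/u_1^2=(\sigma-2p)/(2q-\sigma)$. Substitution in (5), (12), (14) and (15) gives

$$\frac{g_n^2}{g_1^2}=r(\sigma):=\frac{(\sigma-2p)(\sigma-q)^2}{(2q-\sigma)(\sigma-p)^2},\qquad J=\frac{(p+q)\sigma-3pq}{(\sigma-p)(\sigma-q)},\qquad \frac{ds}{dt}=\frac{2(p+q)\sigma-4pq}{\sigma^2},\tag{17}$$

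$$-\frac{dt}{d\sigma}=\theta(\sigma):=\frac{(p+q)\sigma-3pq}{((p+q)\sigma-2pq)(\sigma-2p)(2q-\sigma)},\tag{18}$$

$$\frac{d\log g_1^2}{d\sigma}=\varphi(\sigma):=\frac{2p\,((p+q)\sigma-3pq)}{\sigma(\sigma-p)(\sigma-2p)(2q-\sigma)}.\tag{19}$$

Put

$$z_0=\frac{3pq}{p+q}\in(2p,q),\qquad z_*=\max\{z_0,\lambda_{n-1}\}.$$

The derivative of $r$ has the sign of $J$. Thus $r$ decreases to $0$ on $[z_0,q]$ and increases to $\infty$ on $[q,2q)$. For $z\in[z_0,q)$, let $z^+\in(q,2q)$ solve $r(z^+)=r(z)$, and define

$$R(z)=\int_z^{z^+}\varphi(\sigma)\,d\sigma\ \Big/\int_z^{z^+}\theta(\sigma)\,d\sigma .\tag{20}$$

Both integrals are elementary.

The ratio $f/g_1^2$ is the same at $z$ and $z^+$. Hence $R(z)$ is also the time average of

$$-\frac{d\log f}{dt}=\frac{\|g\|^2}{f}=\frac{2pq(1+r)}{q+pr}$$

over the part of $[z_0,2q)$ where $r\le r(z)$. This expression increases with $r$ and equals $2p$ at $r=0$. Therefore **$R$ is strictly decreasing and $R>2\lambda_1$**.

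Let $Z$ be the set of the four pairs $(x,d)$ in which $x$ is a unit vector on the first axis and $d$ is a fixed point with $\sigma=\lambda_n$.

**Lemma 5.** *On a limit path with admissible $v(0)$, the pairs $(x,d)/\|x\|$ at crossings approach $Z$. All cluster points of $-t^{-1}\log f(x(t))$ as $t\to\infty$ lie in $[R(z_*),R(z_0)]$. If $v_{n-1}(0)\ne0$, the decay rate is $R(z_*)$.*

**Proof of Lemma 5.** For $1<i\le l$, we have $a_i-a_1\ge(\lambda_i-\lambda_1)/2$. By (14), $g_i/g_1\to0$ for all $1<i<n$. With (16), this proves the first claim.

By (5), also $u_i\to0$ for these $i$, uniformly while $\sigma$ stays away from $\lambda_2,\dots,\lambda_{n-1}$. So (17)–(19) hold in the limit, locally uniformly in $\sigma\in(2p,2q)$ away from these eigenvalues. For $J$ this means convergence of $(\sigma-q)J$.

Let $z$ be a cluster point of the multipliers just before jumps.

- We have $z\ge z_0$. Otherwise the path would pass through a level in $(z,z_0)$ that is not an eigenvalue, where (17) gives $J>0$. This contradicts admissibility.
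- We have $z\le z_*$. Otherwise the jumps would require $J=0$, which (17) excludes.

If $v_{n-1}(0)\ne0$, then $\sigma>\lambda_{n-1}$ always, and so $z=z_*$.

Take a sequence of intervals between consecutive crossings whose jump levels tend to $z$. Since $\tau'\ge1$ below $q$, the passage from level $z+\varepsilon$ to the jump takes time $O(\varepsilon)$. By (14), it changes $\log|g_n/g_1|$ by $O(\varepsilon)$. Letting $\varepsilon\to0$ through levels that are not eigenvalues, we see that $g_n^2/g_1^2$ at the jump tends to $r(z)$. Hence the landing level tends to $z^+$.

Below $q$, the derivatives on the left of (18) and (19) are bounded, again because $\tau'\ge1$. Above $q$, they converge uniformly. So the lengths of these intervals tend to $\int_z^{z^+}\theta$, and the decrements of $\log g_1^2$ tend to $\int_z^{z^+}\varphi$.

At crossings $f/g_1^2\to1/(2p)$, so the decrements of $\log f$ have the same limit. The intervals have bounded length, and $R$ is decreasing. Summing over the intervals proves the remaining claims. ☐

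**Theorem 2.** *Let Assumption 1 hold for the quadratic above, and let every coordinate of the starting point $x(0)$ be nonzero. In each case below, the interpolated ZHS iterates of Algorithm 1 converge as $h\to0$, locally uniformly on $[0,\infty)$.*

*(i) If $\lambda_n\le2\lambda_1$, the limit has decay rate $2\lambda_1$.*

*(ii) If $\lambda_n>2\lambda_1$ and $b(Hx(0))>0$, the limit has infinitely many corners, its last coordinate changes sign infinitely often, and its decay rate is*

$$R\Big(\max\Big\{\frac{3\lambda_1\lambda_n}{\lambda_1+\lambda_n},\ \lambda_{n-1}\Big\}\Big)>2\lambda_1 .$$

*In case (ii), let $N(h,\epsilon)$ be the number of iterations needed to reach $f\le\epsilon$. Then*

$$\lim_{\epsilon\to0}\ \lim_{h\to0}\ \frac{N^{ZPRP}(h,\epsilon)}{N^{ZHS}(h,\epsilon)}=\frac{R(z_*)}{2\lambda_1}.\tag{21}$$

**Proof of Theorem 2.** (i) By (6), every multiplier satisfies $\sigma\ge2\lambda_1\ge\lambda_n$, and $\sigma>\lambda_n$ off the first axis. So off that axis a limit path solves $\dot x=D(x)$. On the axis the only fixed point is $-g$.

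By (5), every $|g_i|$ is nonincreasing, so a path that reaches the axis stays there. The limit path is therefore unique. By (14), $g_i/g_1\to0$ for $i>1$, and hence $\|g\|^2/f\to2\lambda_1$.

(ii) By Lemma 3(ii), every limit path starts at the global maximizer. This point is admissible and has no zero coordinate. Lemma 4 shows that the limit path is unique, so the whole family converges. Its jumps are corners of $x$, and (5) shows that $g_n$ changes sign at each crossing. Lemma 5 gives the rate.

For each method, $f$ strictly decreases along the limit. Thus $hN(h,\epsilon)$ tends to the time at which the limit reaches $f=\epsilon$. Together with Theorem 1(i), this proves (21). ☐

**Size of the gain.** Let $q\to\infty$ in (20) with $p$ and $\lambda_{n-1}$ fixed, and put $\bar z=\max\{3p,\lambda_{n-1}\}$. By (17), $2q-z_*^+$ has a finite positive limit. Hence

$$\int\theta\sim\frac{\log(q/p)}{q},\qquad \int\varphi\to\int_{\bar z}^\infty\frac{p(\sigma-3p)}{\sigma(\sigma-p)(\sigma-2p)}\,d\sigma .$$

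Evaluating the last integral gives

$$R(z_*)\sim\frac{q}{2\log(q/p)}\,\log\frac{\bar z^3(\bar z-2p)}{(\bar z-p)^4}.$$

For $n=2$ and $\kappa=q/p$, the ratio (21) is therefore asymptotic to $\frac14\log\frac{27}{16}\cdot\kappa/\log\kappa$. For $\kappa=10^2$, $10^4$ and $10^6$, formula (20) gives ratios of about $3.7$, $151$ and $9.8\times10^3$. These three cases satisfy Assumption 1 with $\mu=0.001$. Letting $\kappa\to\infty$ requires $\mu$ to decrease accordingly.

## 5. Extension to Fixed Steps and Nonquadratic Functions

Theorem 2 lets $h\to0$ first. We now fix $h$ and let $k\to\infty$.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $H=\nabla^2f(x^*)$ has simple eigenvalues $\lambda_1<\dots<\lambda_n$. In its eigenbasis, let $K$ be a compact set of unit vectors $e$ with $e_1e_n\ne0$ and $b(He)>0$. For every $\eta>0$ there is $h_0>0$ with the following property.*

*Let $0<h\le h_0$ and $x_0=x^*+\varepsilon e$, with $e\in K$ and $0<\varepsilon\le h_0$. Then all cluster points of*

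$$-\frac{\log(f(x_k)-f^*)}{kh}$$

*lie in $[R(z_*)-\eta,\ R(z_0)+\eta]$ for ZHS, and in $[2\lambda_1-\eta,\ 2\lambda_1+\eta]$ for ZPRP. If $f$ is quadratic, $\varepsilon>0$ is arbitrary.*

The two ZHS bounds agree up to $\eta$ when $\lambda_{n-1}\le z_0$, in particular when $n=2$.

**Proof of Theorem 3.** Call $(x-x^*,d)/\|x-x^*\|$ the normalized state. Let $Z_\zeta$ be the set of normalized states within distance at most $\zeta$ of $Z$. The points of $Z$ are stable and admissible. By Lemma 3(iv), we may fix $\zeta>0$ so that every limit path of $\frac12x^THx$ with $(x(0),d(0-))\in Z_\zeta$ has admissible $v(0)$. By Lemma 3(ii), the same holds if $x(0)\in K$ and $d(0-)=-Hx(0)$.

By Lemma 5, each such path has a crossing time $t\ge1$ with two properties:

- its normalized state lies in $Z_{\zeta/2}$;
- the mean decay rate on $[0,t]$ lies in $I=(R(z_*)-\eta,\ R(z_0)+\eta)$.

The direction is continuous at that time.

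We claim that there are $h_1>0$ and $t_1<\infty$ with the following property. Consider a run on $f$ with $h\le h_1$ and $\|x_0-x^*\|\le h_1$. Suppose it starts either with normalized state in $Z_\zeta$, or along a direction of $K$ with $d_0=-g_0$. Then for some $k$ with $\frac12\le kh\le t_1$, its normalized state lies in $Z_\zeta$ and

$$\frac1{kh}\log\frac{f(x_0)-f^*}{f(x_k)-f^*}\in I .$$

Otherwise, take counterexamples with $h_1\to0$ and $t_1\to\infty$, and rescale each by $\varepsilon_j=\|x_0-x^*\|$. They become runs, with the same steps, on

$$f_j(x)=\varepsilon_j^{-2}\big(f(x^*+\varepsilon_jx)-f^*\big).$$

These functions satisfy Assumption 1 with common constants and converge to $\frac12x^THx$ in $C^2$ on compact sets. By Lemma 3, a subsequence of the runs converges to one of the limit paths above. Positions and directions converge at its crossing time $t$, which is a contradiction.

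Choose $h_0\le h_1\sqrt{m/L}$ small enough that (3) accepts every step $h\le h_0$. Then $f(x_k)$ decreases, and so $\|x_k-x^*\|\le h_1$ for all $k$. The claim can therefore be applied repeatedly. It divides the run into blocks of duration between $\frac12$ and $t_1$, each with mean rate in $I$. This proves the ZHS bounds.

For ZPRP, the estimate in the proof of Theorem 1(i) shows that the rescaled limits solve $\dot x=-Hx$. If their first coordinate is nonzero, their normalized positions approach the first axis and their rate is $2\lambda_1$. The same block argument applies, using positions alone. The statement for quadratics follows by scaling. ☐

## 6. Conclusions

The two methods of [1] agree under exact line search but separate when the steps are short. Under Assumption 1, ZPRP becomes gradient flow, while the ZHS direction climbs the subproblem (4). In the setting of Theorem 2(ii), ZHS follows the global solution of (4), stays with it after it becomes only a local solution, and jumps when it disappears. This oscillation gives a strictly faster decay, with the exact rate $R(z_*)$.

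The comparison is made at equal, sufficiently small steps. We have not quantified how small they must be, and we claim no advantage over methods with well-tuned long steps. Two cases remain untreated: an active ZHS safeguard, and the long-time behavior from starting points with $b(g)\le0$ when $\lambda_n>2\lambda_1$. In the second case our argument does not exclude reaching $\sigma=\lambda_n$ with $v_n=0$, and it does not determine the continuation from there.

## References

1. Zheng, X.; Shi, J. A modified sufficient descent Polak–Ribiére–Polyak type conjugate gradient method for unconstrained optimization problems. *Algorithms* **2018**, *11*, 133.
2. Zhang, L.; Zhou, W.; Li, D. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **2006**, *26*, 629–640.
3. Zhang, L.; Zhou, W.; Li, D. Some descent three-term conjugate gradient methods and their global convergence. *Optim. Methods Softw.* **2007**, *22*, 697–711.
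4. Das Gupta, S.; Freund, R.M.; Sun, X.A.; Taylor, A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
5. Su, W.; Boyd, S.; Candès, E.J. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* **2016**, *17*(153), 1–43.
6. Kovachki, N.B.; Stuart, A.M. Continuous time analysis of momentum methods. arXiv:1906.04285.
7. Cattaneo, M.D.; Shigida, B. How memory in optimization algorithms implicitly modifies the loss. arXiv:2502.02132.
8. Forsythe, G.E.; Golub, G.H. On the stationary values of a second-degree polynomial on the unit sphere. *J. Soc. Indust. Appl. Math.* **1965**, *13*, 1050–1068.
9. Martínez, J.M. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.* **1994**, *4*, 159–176.
10. Beck, A.; Vaisbourd, Y. Globally solving the trust region subproblem using simple first-order methods. *SIAM J. Optim.* **2018**, *28*, 1951–1967.
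11. Carmon, Y.; Duchi, J. Gradient descent finds the cubic-regularized nonconvex Newton step. *SIAM J. Optim.* **2019**, *29*, 2146–2178.
12. Mishchenko, E.F.; Rozov, N.Kh. *Differential Equations with Small Parameters and Relaxation Oscillations*; Plenum: New York, 1980.
13. Agostiniani, V.; Rossi, R. Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case. *J. Differential Equations* **2017**, *263*, 7815–7855.
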